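# A Short Proof of the Simple Regret Bound for Causal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the causal best arm identification algorithm has simple regret $\mathcal O\big(\sqrt{(m/T)\log(NT/m)}\big)$. The known proof first shows that the algorithm estimates the difficulty parameter $m$ accurately. We replace that step by a pigeonhole inequality that holds on every run, after which one exponential moment suffices. The argument also improves the bound to $\mathcal O\big(\sqrt{(m/T)\log(2N)}\big)$, which is tight for this algorithm.

## 1. Introduction

A learner searching for the best intervention on a system can either experiment or watch. Causal bandits model this choice by placing a causal graph (Pearl, 2000) behind the arms of a bandit problem (Robbins, 1952).

Suppose an engineer may pin one of $N$ switches in a plant while the others flip at random. By watching the plant she learns about all the common switch positions at once, but she has to test the rare positions one by one. If about $m$ positions are rare, her task should be about as hard as an $m$-armed bandit, even though she does not know $m$ in advance.

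The manuscript *Casual Bandits* (Anonymous, n.d.) makes this precise. Its main result, Theorem 2, states that an algorithm which observes for half of the $T$ rounds, and then tests the rarely seen values, has simple regret $\mathcal O\big(\sqrt{(m/T)\log(NT/m)}\big)$. The proof is left blank there.

The closest earlier work is that of Lattimore et al. (2016), who prove this bound for binary rewards and a nearly identical algorithm. Theirs is the simplest proof we know of. It bounds the error of each empirical frequency, and deduces that the estimate $\hat m$ is probably within a constant factor of $m$ once $T$ is large enough. It then treats the observed and the tested arms separately, and finally tunes a failure probability. Nair et al. (2021) extend the result to costly interventions and Song et al. (2021) to variables with a common parent. Both keep the horizon or budget inside the logarithm. Xiong & Chen (2023) obtain gap-dependent guarantees for other, fully adaptive algorithms.

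Our proof needs no guarantee on the accuracy of $\hat m$. If $\hat m\le m$, every arm gets enough samples. If $\hat m>m$, the algorithm has chosen to test some common arm, and then every arm gets, up to a constant factor, as many samples as that arm had observations. This gives a single regret inequality that is valid on every run. The only outside result used in the proof is Hoeffding's lemma.

## 2. Problem Setup

There are $N\ge1$ binary variables and $T\ge3$ rounds. An *arm* is a pair $a=(i,j)\in\{1,\dots,N\}\times\{0,1\}$. In round $t$ the learner either observes, written $do()$, or plays an arm, written $do(X_i=j)$. Each variable that was not set is drawn independently as $X_{t,i}\sim\text{Bernoulli}(q_i)$. The learner then sees the vector $X_t$ and the reward

$$Y_t=r(X_t)+\eta_t .$$

Both $\boldsymbol q\in[0,1]^N$ and $r:\{0,1\}^N\to\mathbb R$ are unknown. Given $X_t$ and everything before it, the noise has a law that depends only on $X_t$, and $\mathbb E[e^{\lambda\eta_t}\mid X_t]\le e^{\lambda^2/2}$ for all real $\lambda$. We fix the scale by taking $\max r-\min r\le1$ (see Remark 1).

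For $a=(i,j)$, let $p_a$ be the probability that $X_{t,i}=j$ under $do()$. Let $\nu_a$ be the law of the reward when $a$ is played, and let $\mu_a$ be its mean. If $\hat a$ is the arm played in round $T$, the simple regret is

$$r_T=\mathbb E[\Delta],\qquad\text{where }\ \Delta=\max_a\mu_a-\mu_{\hat a}\in[0,1].$$

Sort the numbers $\min\{q_i,1-q_i\}$ as $s_1\le\dots\le s_N$ and put $s_{N+1}=1$. The difficulty of the problem is

$$m=m(\boldsymbol q)=\min\{1\le k\le N:\ s_{k+1}\ge 1/k\}.\tag{1}$$

In particular, at most $m$ variables have an arm with $p_a<1/m$.

**Remark 1.** The manuscript defines $m$ under the normalisation $q_1\le\dots\le q_N\le\frac12$, where its definition is (1). It leaves the scale of $r$ implicit. The constant in the bound must depend on that scale, because without noise, multiplying $r$ by $c>0$ multiplies the regret by $c$. For an arbitrary $r$, our upper bounds hold with the extra factor $\rho=\max\{1,\max r-\min r\}$. Indeed, dividing the rewards by $\rho$ preserves the noise condition and changes no decision of the algorithm.

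## 3. Upper Bound on the Simple Regret

Since the variables are independent, seeing $X_{t,i}=j$ and setting $X_{t,i}=j$ give the same law for $X_t$. Hence, for every arm $a=(i,j)$ with $p_a>0$,

$$\text{under } do(),\text{ the law of } Y_t \text{ given } X_{t,i}=j \text{ is } \nu_a.\tag{2}$$

The manuscript's algorithm is built on this fact. We restate it with the rounding made explicit. Empty averages are zero, ties are broken by a fixed rule, and spare rounds are spent on $do()$ and ignored.

> **Algorithm 1** Causal Best Arm Identification
>
> **Input:** $T,N$. Let $n=\lfloor (T-1)/2\rfloor$.
>
> 1. Choose $do()$ for $n$ rounds. For each arm $a=(i,j)$, let $n_a$ be the number of these rounds with $X_{t,i}=j$, and let $\hat\mu_a$ be the average reward over those $n_a$ rounds.
> 2. Let $\hat q_i=n_{(i,1)}/n$, and compute $\hat s_1,\dots,\hat s_{N+1}$ and $\hat m=m(\hat{\boldsymbol q})$ as in (1). Select the $\hat m$ variables with the smallest $\min\{\hat q_i,1-\hat q_i\}$. Let $A$ consist of the less frequent arm of each.
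> 3. Play each $a\in A$ for $\lfloor n/\hat m\rfloor$ rounds, and replace $\hat\mu_a$ by the average of these new rewards.
> 4. In round $T$, play an arm $\hat a$ that maximises $\hat\mu_a$.

**Theorem 2.** *Algorithm 1 satisfies*

$$r_T\le 23\sqrt{\frac{m\log(7N)}{T}}\qquad\text{and}\qquad r_T\le 40\sqrt{\frac mT\log\Big(\frac{NT}{m}\Big)} .$$

The second bound is the manuscript's theorem. To prove both, we measure how unlucky a run is by one number $W\ge0$, the largest of the following *scores*:

- **(a)** $np_a/2-n_a$, for each of the $2N$ arms;
- **(b)** $k(\bar Y-\mu_a)^2/5$, for each average $\bar Y$ formed in step 1 or step 3, where $a$ is its arm and $k$ is the number of rewards in it.

There are $2N$ averages in step 1, counting those later replaced, and at most $N$ in step 3.

**Lemma 3.** $\mathbb E[e^W]\le 7N$.

*Proof.* Since $n_a$ is binomial and $1-e^{-1}\ge\frac12$, a score of type (a) satisfies

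$$\mathbb E\big[e^{np_a/2-n_a}\big]=e^{np_a/2}\big(1-(1-e^{-1})p_a\big)^n\le1 .$$

Hoeffding's lemma (Hoeffding, 1963) states that $\mathbb E[e^{\lambda U}]\le e^{\lambda^2/8}$ if $U$ has mean zero and lies in an interval of length one. Adding the noise gives $\mathbb E[e^{\lambda(Y-\mu_a)}]\le e^{5\lambda^2/8}$ for $Y\sim\nu_a$. The same bound holds for $Z=\sqrt k(\bar Y-\mu_a)$ when $\bar Y$ is the average of a fixed number $k$ of independent draws from $\nu_a$. With $G$ an independent standard Gaussian,

$$\mathbb E\big[e^{Z^2/5}\big]=\mathbb E\big[e^{\sqrt{2/5}\,GZ}\big]\le\mathbb E\big[e^{G^2/4}\big]=\sqrt2 .$$

Every average in (b) has this form after conditioning. For the step 1 average of arm $(i,j)$, condition on $X_{1,i},\dots,X_{n,i}$ and use (2) and the independence of the rounds. For the step 3 averages, condition on all of step 1. Bounding the maximum by the sum gives $\mathbb E[e^W]\le 2N+3\sqrt2\,N\le7N$. □

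*Proof of Theorem 2.* Let $\ell=\lfloor n/(\hat m+1)\rfloor$. Every final estimate is an average of at least $\ell$ rewards. This is clear for arms in $A$. Any other arm is either the more frequent arm of its variable, so that $n_a\ge n/2$, or belongs to an unselected variable, so that $n_a\ge n\hat s_{\hat m+1}\ge n/\hat m$. Hence $\ell(\hat\mu_a-\mu_a)^2\le5W$ for all $a$. The choice of $\hat a$ gives $\Delta\le2\max_a|\hat\mu_a-\mu_a|$, and so

$$\ell\Delta^2\le20W.\tag{3}$$

Next we claim that

$$\frac n{2m}\le3(\ell+1)+W.\tag{4}$$

If $\hat m\le m$, then $n/(2m)\le n/(\hat m+1)\le\ell+1$. If $\hat m>m$, then $A$ contains arms of more than $m$ variables, so some $a\in A$ has $p_a\ge1/m$. In this case $\hat m\ge2$, and the minimality of $\hat m$ gives $\hat s_{\hat m}<1/(\hat m-1)\le3/(\hat m+1)$. Therefore

$$\frac n{2m}\le\frac{np_a}2\le n_a+W\le n\hat s_{\hat m}+W\le3(\ell+1)+W,$$

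which proves (4).

Multiply (4) by $\Delta^2$, and use (3) and $\Delta\le1$. On every run,

$$\frac{n\Delta^2}{2m}\le3\ell\Delta^2+3+W\le61W+3.\tag{5}$$

By Lemma 3 and Jensen's inequality, $\mathbb E[W]\le\log(7N)$. Since $n\ge T/4$ and $3\le2\log(7N)$,

$$r_T^2\le\mathbb E[\Delta^2]\le\frac{8m}{T}\cdot63\log(7N)\le23^2\,\frac{m\log(7N)}T .$$

For the second bound, note that $NT/m\ge T\ge3$. If $T<m$, the bound exceeds one and is trivial. Otherwise $NT/m\ge N$ as well, so $7N\le(NT/m)^3$, and the second bound follows from the first because $23\sqrt3<40$. □

## 4. Upper Bound on the Cumulative Regret

This section and the next are complements and play no part in the proof of Theorem 2. The cumulative regret is $R_T=T\max_a\mu_a-\mathbb E\big[\sum_{t=1}^TY_t\big]$. The manuscript's Theorem 3 bounds it for a different algorithm, which is given $\boldsymbol q$. The same explore-then-commit scheme applied to Algorithm 1 needs only $m$, and attains that rate with $T$ removed from the logarithm.

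**Corollary 4.** *Let $x=T^{2/3}(m\log(7N))^{1/3}$ and $h=\min\{T,\lceil x\rceil\}$. Running Algorithm 1 with horizon $h$ and then repeating its last action gives $R_T\le25x$.*

*Proof.* Since $x>2$, we have $3\le h\le2x$. The first $h$ rounds cost at most $h$. If any rounds remain, then $h\ge x$, and by Theorem 2 they cost at most $23T\sqrt{m\log(7N)/x}=23x$. □

## 5. Lower Bound

A standard testing argument shows that the short proof loses only a constant factor in the worst case.

**Theorem 5.** *Let $N\ge4$, let $m\in\{2,\dots,N\}$, and let $q_i=1/m$ for all $i$, so that $m(\boldsymbol q)=m$. With standard Gaussian noise, there is a reward function with values in $[0,1]$ for which Algorithm 1 satisfies*

$$r_T\ge\frac\varepsilon8,\qquad\text{where }\ \varepsilon=\min\Big\{1,\sqrt{\frac{m\log N}{4T}}\Big\}.$$

*Proof.* Fano's inequality (see Gerchinovitz et al., 2020) states that for probability measures $P_1,\dots,P_N,Q$ and a measurable partition $E_1,\dots,E_N$,

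$$\frac1N\sum_iP_i(E_i)\le\frac{\log2+\frac1N\sum_i\mathrm{KL}(P_i,Q)}{\log N}.$$

Let $P_i$ be the law of the first $T-1$ rounds when $r(\boldsymbol x)=\varepsilon x_i$, and let $Q$ be their law when $r=0$. The actions in these rounds do not depend on the rewards, so $(X_t)_{t<T}$ has the same law under all these measures. Thus

$$\mathrm{KL}(P_i,Q)=\frac{\varepsilon^2}2\sum_{t<T}\mathbb E[X_{t,i}].$$

At most one variable is set in each round, so $\sum_i\mathbb E[X_{t,i}]\le1+N/m\le2N/m$. The average divergence is therefore at most $\varepsilon^2T/m\le\frac14\log N$.

Let $E_i$ be the event that $\hat a$ sets variable $i$. Since $N\ge4$, some $i$ has $P_i(E_i)\le\frac34$. For that reward function, $\Delta=\varepsilon(1-1/m)\ge\varepsilon/2$ outside $E_i$. □

## 6. Discussion

Three parts of the analysis of Lattimore et al. (2016) are no longer needed.

- **Concentration of $\hat m$.** The pigeonhole inequality (4) takes its place and holds whatever value $\hat m$ has.
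- **Separate bounds for observed and tested arms.** Scoring each average by its own sample size covers both. Replaced averages are scored too, so we never condition on an arm staying outside $A$, which could bias its observed rewards.
- **The failure probability and the condition that $T$ be large.** A shortage of observations enters (5) only as an additive $W$. There is no bad event whose probability has to be tuned, which is why $T$ leaves the logarithm.

The contribution here is (4) and its use in (5). The observation that untested arms already have about $n/\hat m$ samples is in Lattimore et al. (2016). The ingredients of Lemma 3 are classical. The binomial calculation is the one behind the bound of Chernoff (1952), the auxiliary Gaussian is a textbook device (Wainwright, 2019, Chapter 2), and so is bounding an expected maximum by a sum of exponentials (Boucheron et al., 2013, Section 2.5).

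Because (5) holds on every run, it also gives a high-probability bound. For $\delta\in(0,1)$, Markov's inequality and Lemma 3 give $W\le\log(7N/\delta)$ with probability at least $1-\delta$. On that event $\Delta\le23\sqrt{m\log(7N/\delta)/T}$.

## 7. Future Open Questions

- Theorem 5 uses the fact that Algorithm 1 ignores rewards while exploring. What is the right logarithmic factor for algorithms that use them?
- Does an analogue of (4) shorten the analysis for confounded graphs, where (2) fails?

## References

Anonymous. Casual Bandits. Preliminary manuscript, marked as under review by ICML, n.d.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

Chernoff, H. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4):493–507, 1952.

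Gerchinovitz, S., Ménard, P., and Stoltz, G. Fano's inequality for random variables. *Statistical Science*, 35(2):178–201, 2020.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Lattimore, F., Lattimore, T., and Reid, M. D. Causal bandits: Learning good interventions via causal inference. *Neural Information Processing Systems*, 2016. arXiv:1606.03203.

Nair, V., Patil, V., and Sinha, G. Budgeted and non-budgeted causal bandits. *Artificial Intelligence and Statistics*, 2021. arXiv:2012.07058.

Pearl, J. *Causality: Models, Reasoning, and Inference*. Cambridge University Press, 2000.

Robbins, H. Some aspects of the sequential design of experiments. *Bulletin of the American Mathematical Society*, 58(5):527–535, 1952.

Song, R., Rini, S., and Xu, K. Hierarchical causal bandit. arXiv:2103.04215, 2021.

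Wainwright, M. J. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

Xiong, N. and Chen, W. Combinatorial pure exploration of causal bandits. *International Conference on Learning Representations*, 2023. arXiv:2206.07883.
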